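\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tA}{\mathtt A}
\newcommand{\tC}{\mathtt C}
\newcommand{\tG}{\mathtt G}
\newcommand{\tT}{\mathtt T}
\newcommand{\dn}{^{\downarrow}}

\begin{document}
\begin{frontmatter}
\title{Two sharp thresholds for inferring ancestral sequences under insertions and deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a known irreducible Markov model on finitely many states, the root state of a well-spread, clock-like tree of bounded height can be inferred consistently as taxa are added. We determine how far this guarantee extends to irreducible models of whole DNA sequences, with context-dependent substitutions, insertions and block deletions. Suppose first that each position changes at a bounded rate, and that insertions of $n$ or more letters occur at rate $O(e^{-\omega(n)})$ per position. Under mild regularity conditions on $\omega$, the guarantee holds for all such models if and only if $\sum_n\sqrt{\omega(n)/n^3}=\infty$. It therefore covers geometric insertion lengths but not power laws, and for $\omega(n)$ of order $n/(\log n)^a$ the critical exponent is $a=2$. Suppose instead that letters are inserted singly, and that a sequence of length $n$ changes at total rate at most $q(n)$, with $q$ non-decreasing. Then the guarantee holds for all such models if and only if $\sum_n 1/q(n)=\infty$. Beyond each threshold we construct a non-explosive, positive recurrent model in which two ancestors have exactly the same distribution of descendants after a finite time.
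\end{abstract}
\end{frontmatter}

\section{Introduction}

A continuous-time Markov process on finitely many states loses track of its starting point gradually, but never completely. Gascuel and Steel \cite[Lemma 5.1]{gs} observed that, for an irreducible process, the distribution of the present state determines both the initial state and the elapsed time. They deduced that enough taxa on a well-spread, clock-like tree of bounded height will reveal the root state under any known irreducible model \cite[Theorem 5.2]{gs}. This is their most general guarantee, as it needs neither symmetry nor reversibility.

With insertions and deletions, the sites of a sequence can no longer be treated separately. The state is the whole sequence, there are infinitely many states, and the rate of change is unbounded. Examples include the TKF91 model \cite{tkf}, which inserts one letter at a time, and long indel models \cite{mlh}. In the latter, geometric insertion lengths are a convenient choice, although power laws have been reported to fit data better \cite{bcg}. We ask which bounds on rates and insertion lengths preserve the guarantee.

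The closest earlier work is by Fan and Roch \cite{fr}. For processes on countably many states, they characterized the nested sequences of bounded-height trees that permit consistent root inference. They assume that different initial states always give different distributions. They proved this assumption for reversible processes and for bounded rates, and left the general case open. Constructive results for TKF91 appear in \cite{fr2,xlf}. The recent proof of Kendall's Markov group conjecture \cite{ken} concerns the stable recovery of an arbitrary initial distribution, which is a stronger requirement than the uniqueness needed here.

We give exact answers for two classes of models. In Case I the rate per position is bounded and insertions may be long (Theorem~\ref{thm1}). In Case II letters are inserted singly and the total rate may grow faster than the length (Theorem~\ref{thm2}). In each case, the divergence of one series gives the guarantee throughout the class, while its convergence allows a counterexample within the class. In particular, the assumption of Fan and Roch is not automatic.

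Several of our tools are borrowed. The positive half of Case I follows the approach of Bernstein and Beurling to quasi-analyticity through approximation (see \cite{koo}). That of Case II is the classical argument for quasi-analytic vectors \cite{nus}. In the constructions, long chains of fast states imitate delays, as in Kingman's work \cite{kin}, and delayed feedback makes a solution vanish, as in Popov's degenerate delay equations \cite{pop}. Lemma~\ref{signals} adapts the moment and flatness methods of control theory \cite{fat,lmr}.

\subsection{Preliminaries}

The states are the finite words on $\{\tA,\tC,\tG,\tT\}$, including the empty word $\emptyset$. A word $x$ of length $|x|$ has $|x|+1$ {\em positions}, one before each letter and one at the end. An {\em event} at a position substitutes the next letter, inserts a block of letters there, or deletes a block that starts there. An {\em indel model} gives each event a rate, which may depend on the whole word, with a finite total for each word.

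Let $Q$ be the resulting rate matrix, and let $p_x(t)=(p_{xy}(t))_y$ be row $x$ of its minimal transition matrix $P(t)$. We use row vectors, and write $e_x$ for a unit vector, $\|\cdot\|$ for the $\ell^1$ norm of a vector, and $\|\cdot\|_1$ for the $L^1$ norm of a function of time.

We call a model {\em identifiable} if it is non-explosive and
$$p_x(t)=p_{x'}(t')\ \Longrightarrow\ x=x' \mbox{ and } t=t'.$$
We call it {\em forgetful} if it is irreducible, non-explosive and positive recurrent, and there is a finite $t_*$ with $p_{\tA}(t)=p_{\tC}(t)$ for all $t\geq t_*$.

Following \cite{gs}, a rooted tree is {\em $1-\beta$ spread} if the average of $\min\{l_{uv},1\}$ over pairs of distinct leaves is at most $\beta$. Here $l_{uv}$ is the length shared by the paths from the root to $u$ and $v$. Star trees have $\beta=0$.

\begin{proposition}\label{trees}
\begin{itemize}
\item[(i)] Fix an identifiable model, a distribution for the root word, and $l,\alpha>0$. There is a rule that finds the root word with probability at least $1-\alpha$ on every clock-like, $1-\beta$ spread tree with $n$ leaves and height at most $l$, once $1/n$ and $\beta$ are small enough.
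\item[(ii)] Under a forgetful model, on a star tree with any number of leaves and all edges of length at least $t_*$, every rule errs with probability at least $\frac12$ for one of the roots $\tA,\tC$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i) we use the rule of \cite[Theorem 5.2]{gs}. Choose a finite set $X$ that contains the root with probability at least $1-\alpha/2$. The curves $\{p_x(t):0\leq t\leq l\}$, $x\in X$, are disjoint compact subsets of $\ell^1$. Hence there are $\delta>0$ and a finite set $Y$ such that points on different curves differ by at least $2\delta$ in some coordinate in $Y$.

Let $n_y$ be the number of leaves in state $y$, and select the curve nearest to $(n_y/n)_{y\in Y}$ in the maximum norm. The choice is correct if the root is in $X$ and each of these frequencies is within $\delta$ of its mean. Given the root $x$, we have
$${\rm Var}[n_y/n]\leq \frac1{4n}+2\beta\max\{|Q_{xx}|,1\}$$
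by \cite[Lemma 5 of the arXiv version]{fr}, so Chebyshev's inequality gives (i). In (ii), the two roots give the same joint distribution at the leaves.
\end{proof}

Both proofs of identifiability start in the same way. Suppose that $p_x(t_0+s)=p_{x'}(t_0)$ with $s\geq0$. For each word $y$, the function
\begin{equation}\label{diff}
f(t)=p_{xy}(t+s)-p_{x'y}(t)
\end{equation}
vanishes for $t\geq t_0$. It suffices to show that $f(0)=0$. For then $p_x(s)=e_{x'}$, and irreducibility forces $s=0$ and $x=x'$.

\subsection{Models from signed matrices}

For the constructions it is convenient to allow negative rates at first. Let $Z$ be a real matrix with summable rows, indexed by a countable set $H$, and let $o\in H$. We say that $Z$ {\em erases $o$ by time $t_*$} if, for every $\epsilon>0$, there is an absolutely continuous path $v(t)$, supported on a finite subset of $H$, with
$$v(0)=e_o \quad\mbox{and}\quad \|v(t_*)\|+\int_0^{t_*}\|v'(t)-v(t)Z\|\,dt<\epsilon.$$
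Suppose also that, for some constant $c\geq1$, all the {\em spare rates}
$$\rho_i=c-1-Z_{ii}-\sum_{k\neq i}|Z_{ik}|$$
are non-negative. Give each $i\in H$ two words $i^+,i^-$, with $o^+=\tA$ and $o^-=\tC$. These words must all be distinct and non-empty, and none may begin with $\tT$. Call the other words {\em free}. Define $Q$ as follows.
\begin{itemize}
\item For $k\neq i$, the word $i^\pm$ jumps at rate $|Z_{ik}|$ to $k^\pm$ if $Z_{ik}>0$, and to $k^\mp$ if $Z_{ik}<0$.
\item For each $i$ we choose one use for the spare rate: either $i^+$ and $i^-$ both jump to $\emptyset$ at rate $\rho_i$, or they jump to each other at rate $\rho_i/2$.
\item A free word appends each letter at rate $1$ and, if non-empty, loses its first letter at rate $1$.
\item In addition, every non-empty word jumps to $\emptyset$ at rate $1$.
\end{itemize}

\begin{lemma}\label{double}
Suppose that $Z$ erases $o$ by time $t_*$, and that from every word $i^\pm$ the jump chain of $Q$ almost surely reaches a fixed finite set. Then $Q$ is forgetful.
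\end{lemma}

\begin{proof}
Exit rates are bounded on the union of that finite set and the free words. The jump chain visits this union infinitely often, so there is no explosion. Any word $x$ can be reached from $\emptyset$ by building $\tT x$ and deleting the $\tT$. Together with the jumps to $\emptyset$ at rate $1$, this gives irreducibility and positive recurrence.

Put $\tilde e_i=e_{i^+}-e_{i^-}$. For either use of the spare rate, $\tilde e_iQ=\sum_k(Z-cI)_{ik}\tilde e_k$. Given a path $v$ as above, let $z(t)=e^{-ct}\sum_iv_i(t)\tilde e_i$. By the backward equation, $z(t)P(t_*-t)$ has coordinatewise derivative $(z'-zQ)P(t_*-t)$. Thus
$$\|p_{\tA}(t_*)-p_{\tC}(t_*)\|\leq\|z(t_*)\|+\int_0^{t_*}\|z'-zQ\|\,dt<2\epsilon.$$
The two distributions therefore agree at $t_*$, and so at all later times.
\end{proof}

Finally, a {\em line} of size $m$ and rate $N$, attached to a {\em target} $j$, consists of $m$ new states arranged as $m\to m-1\to\cdots\to1\to j$. Its {\em top} is $m$ and its {\em exit} is $1$. A {\em feeder} is built from a single state, the {\em sink}, in a sequence of rounds. Each round attaches finitely many lines to existing states. For a state $j$ on a line, $\nu_j$ denotes the rate of that line and $j\dn$ the state that follows $j$.

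\section{Case I: Long insertions, with a bounded rate per position}

Call a positive sequence $\omega(1),\omega(2),\ldots$ {\em regular} if $\omega(n)$ is non-decreasing, $\omega(n)/n$ is non-increasing, and $\sum_ne^{-\omega(n)/2}<\infty$. An indel model has {\em insertion tail $\omega$} if there is a constant $K$ such that, at each position of each word,
\begin{itemize}
\item the total rate of events is at most $K$, and
\item the total rate of insertions of length at least $n$ is at most $Ke^{-\omega(n)}$, for all $n\geq1$.
\end{itemize}

\begin{theorem}\label{thm1}
Let $\omega$ be regular.
\begin{itemize}
\item[(i)] If $\sum_n\sqrt{\omega(n)/n^3}=\infty$, then every irreducible indel model with insertion tail $\omega$ is identifiable.
\item[(ii)] If $\sum_n\sqrt{\omega(n)/n^3}<\infty$, then some indel model with insertion tail $\omega$ is forgetful.
\end{itemize}
\end{theorem}

Part (i) includes geometric tails. The model that (ii) provides for $\omega(n)=\sqrt n$ satisfies every power-law bound on insertion lengths.

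By Cauchy condensation, the series converges exactly when
\begin{equation}\label{dyadic}
\sum_k\sqrt{\omega(2^k)/2^k}
\end{equation}
does. Informally, a clock that ticks at rate $N$ measures a unit of time to within about $\sqrt{u/N}$, with failure probability $e^{-u}$. Exact forgetting uses such clocks at every scale $N=2^k$, with $u=\omega(N)$, and their timing errors must have a finite sum.

\subsection{Identifiability}

We first need a uniqueness result for functions that are well approximated by processes with bounded rates.

\begin{lemma}\label{propagate}
Let $f$ be continuous on $[0,t_0+1]$ and zero on $[t_0,t_0+1]$. Suppose that there are entire functions $f_j$ and numbers $N_j>0$ with
$$|f-f_j|\leq e^{-8^j}\mbox{ on }[0,t_0+1],\qquad |f_j(z)|\leq2e^{N_j(|z|-{\rm Re}\,z)}\mbox{ on }\mathbb C.$$
If $\sum_j\sqrt{8^j/N_j}=\infty$, then $f$ is identically zero.
\end{lemma}

\begin{proof}
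Fix $a\in(0,\frac12)$ and put $h_j=\min\{a,\sqrt{a8^j/(40N_j)}\}$, so that $\sum_jh_j=\infty$. We claim that, for $j\geq2$ and $3a\leq t\leq t_0$,
\begin{equation}\label{step}
|f|\leq e^{-8^j}\mbox{ on }[t,t_0+1]\ \Longrightarrow\ |f|\leq e^{-8^{j-1}}\mbox{ on }[t-h_j,t_0+1].
\end{equation}
Write $u=8^j$. On the disc $|z-t|\leq2h_j$ we have ${\rm Re}\,z\geq a$, and so $|z|-{\rm Re}\,z\leq({\rm Im}\,z)^2/(2a)\leq2h_j^2/a$. Thus $|f_j|\leq2e^{u/20}$ on the disc, while $|f_j|\leq2e^{-u}$ on the radius $[t,t+2h_j]$.

Slit the disc along this radius. The square-root map shows that the slit has harmonic measure $1-\frac4\pi\arctan\sqrt r$ from the point $t-2h_jr$. This exceeds $\frac15$ for $0<r\leq\frac12$. The two-constants theorem (the maximum principle for $\log|f_j|$) now gives $|f_j|\leq2e^{-u/5+u/20}$ on $[t-h_j,t]$. On that interval, $|f|\leq3e^{-3u/20}\leq e^{-u/8}$ because $u\geq64$. This proves (\ref{step}).

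Given $i\geq2$, choose $J$ with $h_{i+1}+\cdots+h_J>t_0$. Start from $t=t_0$ and apply (\ref{step}) for $j=J,J-1,\ldots$ until the left endpoint is below $3a$. We obtain $|f|\leq e^{-8^i}$ on $[3a,t_0+1]$. Let $i\to\infty$ and then $a\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(i)]
Let $\ell_t$ be the number of positions at time $t$. We first bound the probability that $\ell_t$ becomes large. Fix $n\geq\ell_0$, and put
$$\kappa=K\sum_ie^{-\omega(i)/2},\qquad \theta_t=e^{-\kappa t}\,\frac{\omega(n)}{2n}.$$
For $i\leq n$ we have $\theta_ti\leq\omega(i)/2$. Also $e^{\theta d}-1\leq\theta\sum_{i=1}^de^{\theta i}$ for $\theta\geq0$. So, if $r_d$ is the current total rate of insertions of length $d$, then
$$\sum_{d\leq n}r_d(e^{\theta_td}-1)\leq\theta_t\sum_{i\leq n}e^{\theta_ti}K\ell_te^{-\omega(i)}\leq\kappa\theta_t\ell_t.$$
Stop $\exp(\theta_t\ell_t)$ when $\ell_t$ first exceeds $n$, and set it to zero if this happens through an insertion longer than $n$. Since $\theta_t'=-\kappa\theta_t$, the result is a supermartingale. Before stopping, insertions longer than $n$ occur at rate at most $Kne^{-\omega(n)}$. Therefore
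\begin{equation}\label{tail}
\PP\Big(\sup_{u\leq t}\ell_u>n\Big)\leq Knte^{-\omega(n)}+e^{\omega(1)\ell_0/2-\theta_tn}\leq K_1e^{-\eta\omega(n)},
\end{equation}
where $K_1,\eta>0$ do not depend on $n$. Here we used that $ne^{-\omega(n)/2}$ is bounded, by regularity. In particular, there is no explosion.

Let $Q_n$ be the restriction of $Q$ to words with at most $n$ positions, and put $N=Kn$. Then $Q_n=N(M-I)$ with $M$ substochastic, so the operator norm of $e^{zQ_n}$ is at most $e^{N(|z|-{\rm Re}\,z)}$. Replace $P(t)$ by $e^{tQ_n}$ in (\ref{diff}). This gives an entire function bounded by $2e^{N(|z|-{\rm Re}\,z)}$. By (\ref{tail}), applied to both initial words up to time $t_0+s+1$, it is within $2K_1e^{-\eta\omega(n)}$ of $f$ on $[0,t_0+1]$.

Let $n_j$ be the least power of two, exceeding $|x|$ and $|x'|$, for which this error bound is at most $e^{-8^j}$. If $n_j\leq2^k<n_{j+1}$ then $\omega(2^k)=O(8^j)$, so these values of $k$ contribute $O(\sqrt{8^j/n_j})$ in total to (\ref{dyadic}). Hence $\sum_j\sqrt{8^j/n_j}=\infty$, and Lemma~\ref{propagate}, with $N_j=Kn_j$, gives $f(0)=0$.
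\end{proof}

\subsection{A matching construction}

\begin{proof}[Proof of Theorem~\ref{thm1}(ii)]
Since (\ref{dyadic}) converges, there are positive $\gamma_k\to\infty$ such that the integers
$$\delta_k=\Big\lceil\gamma_k\sqrt{2^k(\omega(2^k)+k)}\Big\rceil$$
satisfy $\sum_k\delta_k2^{-k}<\infty$. Put $m_1=4$ and $m_{k+1}=2m_k+\delta_k$. Then $m_k/2^k$ increases to a finite limit $\tau$. Put $\epsilon_k=\exp(-\delta_k^2/(2m_{k+1}))$. Since $\epsilon_k\leq\exp(-\gamma_k^2(\omega(2^k)+k)/(4\tau))$, we have
\begin{equation}\label{small}
\sum_k8^ke^{a\omega(2^k)}\epsilon_k<\infty\quad\mbox{for every constant }a.
\end{equation}

{\em A vector that dies out.} Build a feeder with sink $*$ by attaching, in round $k\geq1$, one line of size $m_k$ and rate $2^k$ to every existing state. Define a matrix $B$ by $e_*B=0$ and
$$e_jB=\begin{cases}e_{j\dn}-\nu_je_j,&\mbox{if $j$ is an exit;}\\ \nu_j(e_{j\dn}-e_j),&\mbox{for other line states.}\end{cases}$$
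On the states present after round $k$, the matrix $M_k=I+2^{-k}B$ is substochastic, and $M_{k+1}=\frac12(I+M_k)$.

Let $b_0=e_*$. To obtain $b_k$ from $b_{k-1}$, place the weight $-2^k(b_{k-1}M_k^{m_k})_j$ on the top of the round-$k$ line attached to $j$, for every older state $j$. Under $M_k$, this weight leaves its line at step $m_k$ exactly, and the fraction $2^{-k}$ of it arrives at $j$. Consequently
$$b_kM_k^{m_k}=0.$$
Now $b_kM_{k+1}^{m_{k+1}}=\EE[b_kM_k^U]$, where $U$ is binomial with parameters $m_{k+1}$ and $\frac12$. Hoeffding's inequality gives $\PP(U<m_k)\leq\epsilon_k$, and so
$$\|b_{k+1}-b_k\|\leq2^{k+1}\epsilon_k\|b_k\|\qquad(k\geq1).$$
By (\ref{small}), the norms $\|b_k\|$ are bounded, and
\begin{equation}\label{entry}
\|(b_{k+1}-b_k)B\|+\|(b_{k+1}-b_k)B^2\|=O(8^k\epsilon_k).
\end{equation}
Thus $w=\lim b_kB$ and $\bar w=\lim b_kB^2$ exist in $\ell^1$. The vectors $b_kB$, $b_kB^2$, $w$ and $\bar w$ are zero at $*$, because every line has at least four states.

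Let $g_k(t)=b_ke^{tB}$ and $t_*=2\tau$. Then $g_k(t_*)=\EE[b_kM_k^V]$, where $V$ is Poisson with mean $2^kt_*\geq2m_k$. The probability that $V<m_k$ is exponentially small in $2^k$. Hence both $g_k(t_*)$ and $g_k'(t_*)=g_k(t_*)B$ tend to zero.

{\em A single state that dies out.} Add a state $o$. Let $Z$ agree with $B$ on the rows of line states, and set
$$e_oZ=-\bar w,\qquad e_*Z=-(e_o+w).$$
Let $\chi_k(t)$ be the coordinate of $g_k(t)$ at $*$, and put
$$v_k(t)=\chi_k(t)(e_o+b_kB)-g_k'(t).$$
This path has finite support, $v_k(0)=e_o$, and $v_k(t_*)\to0$. Its coordinates at $o$ and $*$ are $\chi_k$ and $-\chi_k'$. Using $g_k''=g_k'B$, we find
$$v_k'-v_kZ=\chi_k'\,(b_kB-w)+\chi_k\,(\bar w-b_kB^2).$$
This tends to zero uniformly, since $|\chi_k|\leq\|b_k\|$ and $|\chi_k'|\leq\|b_kB\|$. So $Z$ erases $o$ by time $t_*$.

For large $c$ the spare rates are non-negative. We use them for jumps to $\emptyset$ at $o$ and $*$, and for jumps between $j^+$ and $j^-$ at line states. From a line, the jump chain almost surely reaches $\{*^+,*^-,\emptyset\}$. Lemma~\ref{double} therefore applies once words have been assigned.

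{\em The words.} Put $*^+=\tA\tG\tC$ and $*^-=\tA\tT\tC$. Each line state $j$ receives two codes. If $j$ is state $i$ of a round-$k$ line, its negative code is the positive code of the target (empty for the target $*$), followed by $\tT\tG^{2(m_k+i)}$. Its positive code has one more $\tG$ at the end. The word $j^\pm$ is the corresponding code with $\tA\tG$ in front and $\tT\tC$ behind. Since $m_{k+1}\geq2m_k$, the run lengths determine the state and its sign. Words of round $k$ have length at most $K_22^k$, for a fixed integer $K_2$.

A step within a round-$k$ line deletes $\tG\tG$ from the last run of the code. A jump between $j^+$ and $j^-$ deletes or inserts one $\tG$ in that run. These jumps have rate $O(2^k)$, and each can be made at any of at least $2^k$ positions. We divide its rate equally among those positions. A jump from an exit to its target is one block deletion, of rate $1$. The jumps from $*^\pm$ to $o^\mp$, and all jumps to $\emptyset$, are also block deletions of bounded rate.

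Apart from the events at free words, only the jumps from $o^\pm$ and $*^\pm$ into the lines remain. Each is one block insertion. By (\ref{entry}), those into round $k+1$ have total rate $O(8^k\epsilon_k)$, and their lengths $d$ satisfy $\omega(d)\leq2K_2\omega(2^k)$. By (\ref{small}), the rates of all these insertions, weighted by $e^{\omega(d)}$, have a finite sum. So the model has insertion tail $\omega$.
\end{proof}

\section{Case II: Single-letter insertions, with a general bound on the rate}

Let $q(0),q(1),\ldots$ be positive and non-decreasing. An indel model is {\em $q$-bounded} if every insertion has length one and the total rate of events at a word $x$ is at most $q(|x|)$. Deletions may have any length.

\begin{theorem}\label{thm2}
\begin{itemize}
\item[(i)] If $\sum_n1/q(n)=\infty$, then every irreducible $q$-bounded indel model is identifiable.
\item[(ii)] If $\sum_n1/q(n)<\infty$, then some $q$-bounded indel model is forgetful.
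\end{itemize}
\end{theorem}

The same series decides whether a pure birth process with rates $q(n)$ explodes. The model in (ii), however, is non-explosive.

\begin{proof}[Proof of Theorem~\ref{thm2}(i)]
Starting from length at most $n$, the exit rate after $i$ jumps is at most $q(n+i)$. This rules out explosion, and it gives
$$\|e_xQ^k\|\leq A_k:=\prod_{i=0}^{k-1}2q(n+i)\qquad(|x|\leq n).$$
The rows of $Q$ have finite support, so the backward equation can be iterated to give $P^{(k)}(t)=Q^kP(t)$. With $n=\max\{|x|,|x'|\}$, the function (\ref{diff}) thus satisfies $|f^{(k)}|\leq2A_k$ on $[0,\infty)$. The sequence $A_k$ is log-convex, and $\sum_kA_k/A_{k+1}=\infty$. Under these conditions the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{hor} states that a function whose derivatives of all orders vanish at one point is identically zero. Hence $f(0)=0$.
\end{proof}

For part (ii), the process can no longer jump directly to a fast state, and must climb there one letter at a time. Assume that $\sum_n1/q(n)<\infty$, and put $\lambda_m=q(m)+m+1$. As $(m+1)/q(m)\leq\sum_n1/q(n)$, we have
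$$\lambda_m=O(q(m)),\qquad\lambda_{m+1}-\lambda_m\geq1,\qquad\sum_m1/\lambda_m<\infty.$$
We use two ladders, with states $(s,m)$ for $s\in\{1,2\}$ and $m\geq0$. In the next lemma, $y^s_m$ represents the flow out of $(s,m)$, $y^s_{-1}$ the flow into the foot of the ladder, and $y^s$ the flow that escapes to infinity. The second lemma shows that a feeder can deliver a prescribed flow and then be exactly empty. Both are proved in the Appendix. All functions are defined on $[0,\infty)$, and $\star$ denotes convolution.

\begin{lemma}\label{signals}
There are $L<\infty$ and integrable functions $y^s_m$, $y^s$ and $h_{ss'}$ (for $s,s'\in\{1,2\}$ and $m\geq-1$), all vanishing on $[L,\infty)$, such that:
\begin{itemize}
\item[(a)] for $m\geq0$, $(y^s_m)'=\lambda_m(y^s_{m-1}-y^s_m)$, and $y^s_m(0)=0$ except that $y^1_0(0)=\lambda_0$;
\item[(b)] $y^s_m\to y^s$ in $L^1$ as $m\to\infty$;
\item[(c)] $y^{s'}_{-1}=h_{1s'}\star y^1+h_{2s'}\star y^2$.
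\end{itemize}
\end{lemma}

\begin{lemma}\label{feeder}
Let $h$ be integrable and vanish on $[L,\infty)$. There are a feeder with sink $*$ and absolutely continuous functions $g_j$, one for each line state and all vanishing on $[L,\infty)$, such that, in $L^1$,
$$g_j'=-\nu_jg_j+\sum_{i:\,i\dn=j}\nu_ig_i,\qquad\sum_{i:\,i\dn=*}\nu_ig_i=h.$$
Moreover, $\sum_j|g_j(0)|<\infty$ and $\sum_{j\ {\rm an\ exit}}\nu_j\|g_j\|_1<\infty$.
\end{lemma}

Together these lemmas describe an explosive system, in which the flow reaching infinity returns through feeders to the feet of the ladders. We now move each point of return to a finite height, and compensate exactly for the change.

\begin{proof}[Proof of Theorem~\ref{thm2}(ii)]
{\em The matrix.} For each pair $s,s'$, apply Lemma~\ref{feeder} to $h_{ss'}$, with sink $(s',0)$. For a line state $j$ of that feeder, write $s(j)=s$ and $b_j=g_j(0)$. Let $H$ consist of the two ladders and the four feeders, and let $o=(1,0)$.

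List $(1,0)$, $(2,0)$ and then the line states, so that $j\dn$ always precedes $j$. Along this list choose strictly increasing integers $d_j$, starting with $0$ and $1$, such that $q(d_j)\geq\nu_j$ for line states. For each line state, choose an integer $n_j\geq2d_j+3$ with
\begin{equation}\label{height}
\nu_j\sum_{m>n_j}1/\lambda_m\leq1.
\end{equation}
Define the finitely supported vectors
$$w^s_m=\sum_{j:\,s(j)=s,\ n_j=m}b_je_j+\frac1{\lambda_m}\sum_{j:\,s(j)=s,\ n_j<m}\nu_jb_j(e_j-e_{j\dn}).$$
Then $w^s_0=0$, and $\sum_{s,m}\|w^s_m\|\leq3\sum_j|b_j|<\infty$ by (\ref{height}). Put $a_0=1$ and
$$a_m=2^{-m}+\sum_{k\geq m}(\|w^1_k\|+\|w^2_k\|)\qquad(m\geq1),$$
so that $a_m\to0$. The rows of $Z$, for line states and ladder states, are
$$e_jZ=\nu_j(e_{j\dn}-e_j),\qquad e_{(s,m)}Z=\frac{\lambda_m}{a_m}\big(a_{m+1}e_{(s,m+1)}+w^s_m\big)-\lambda_me_{(s,m)}.$$
Since $a_{m+1}+\|w^s_m\|\leq a_m$ for $m\geq1$, the spare rates are non-negative for large $c$.

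{\em An exact solution.} For a line state $j$, put
$$u_j=g_j\star y^{s(j)},\qquad X_j=\sum_{m>n_j}y^{s(j)}_m/\lambda_m.$$
By (a) and (b), the series telescopes on differentiation, giving $X_j(0)=0$ and $X_j'=y^{s(j)}_{n_j}-y^{s(j)}$. Define
$$v_j=u_j+b_jX_j,\qquad v_{(s,m)}=a_my^s_m/\lambda_m.$$
Then $v(0)=e_o$ and $v(2L)=0$. We check that $v'=vZ$ in each coordinate. The vectors $w^s_m$ contribute
$$\sum_{s,m}y^s_mw^s_m=\sum_j\Big(b_jy^{s(j)}_{n_j}e_j+\nu_jb_jX_j(e_j-e_{j\dn})\Big)$$
to $vZ$, and the terms in $X_j$ cancel against $b_jX_je_jZ$. At a line state we are left with
$$(vZ)_j=b_jy^{s(j)}_{n_j}-\nu_ju_j+\sum_{i\dn=j}\nu_iu_i=u_j'+b_jX_j'=v_j'.$$
At the foot of a ladder, (c) gives
$$(vZ)_{(s,0)}=-y^s_0+\sum_{i\dn=(s,0)}\nu_iu_i=y^s_{-1}-y^s_0=v_{(s,0)}'.$$
At the other ladder states the equation is (a).

{\em Finite support.} Restrict $v$ to the set $H_n$ of ladder states with $m\leq n$ and line states from the first $n$ rounds. The integrated error in $v'=vZ$ is then at most the sum of $|Z_{ik}|\,\|v_i\|_1$ over pairs $(i,k)$ with exactly one member in $H_n$. The two ladder steps contribute $a_{n+1}(\|y^1_n\|_1+\|y^2_n\|_1)$, which tends to zero. Steps within a line contribute nothing.

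The remaining entries come from the vectors $w^s_m$ and from exits. With $Y=\sup_{s,m}\|y^s_m\|_1$, the sum over {\em all} such entries is at most
$$Y\Big(\sum_{s,m}\|w^s_m\|+\sum_{j\ {\rm an\ exit}}\big(\nu_j\|g_j\|_1+|b_j|\big)\Big)<\infty,$$
by (\ref{height}). This bound also justifies the rearrangements above. Each pair eventually lies inside $H_n$, so the error tends to zero. Thus $Z$ erases $o$ by time $2L$.

{\em The words.} For a line state or foot $j$, put
$$j^+=\tA^{d_j+1}\tC^{d_j},\qquad j^-=\tA^{d_j}\tC^{d_j+1}.$$
To obtain $(s,1)^\pm$ from $(s,0)^\pm$, insert a marker between the $\tA$'s and the $\tC$'s, using $\tG$ if $s=1$ and $\tT$ if $s=2$. Each further step up the ladder inserts, alternately, an $\tA$ at the front or a $\tC$ at the end. All these words are distinct, and none begins with $\tT$.

If $m\geq n_j$, then $(s,m)^\pm$ has at least $d_j+1$ letters on each side of its marker. Either word of $j$ or of $j\dn$ is then obtained by deleting one block. The jump from $j^\pm$ to $(j\dn)^\pm$ is also a block deletion. We use all spare rates for jumps to $\emptyset$. This gives an indel model with single-letter insertions, in which the exit rate of $x$ is at most $Kq(|x|)$ for some $K$. Dividing all rates by $K$ makes it $q$-bounded, and only rescales time.

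Finally, the jump chain climbs directly from $(s,m)^\pm$ to $(s,n)^\pm$ with probability at most $a_n/a_m$, which tends to zero as $n\to\infty$. It therefore stops climbing almost surely, and then reaches a foot or $\emptyset$ in finitely many steps. Lemma~\ref{double} completes the proof.
\end{proof}

\section{Discussion}

Combined with Proposition~\ref{trees}, our two theorems show exactly how far Lemma 5.1 and Theorem 5.2 of \cite{gs} extend within each class. On the positive side, bounded rates per position and geometric insertion tails suffice for any irreducible model, however its rates depend on context. No reversibility or explicit transition probabilities are needed. There is little room beyond this. Insertion tails $\exp(-n/(\log n)^a)$ are covered precisely when $a\leq2$, and, for single-letter insertions, total rates of order $n(\log n)^a$ are covered precisely when $a\leq1$.

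The forgetful models are finely tuned, and we do not propose them as descriptions of real sequences. They show that a consistency proof for heavy-tailed insertions must use some further property of the model, such as reversibility. We have exhibited the failure on star trees, the best possible trees by the criterion of spread, and make no claim that it occurs on every tree.

Two questions remain. Both constructions use long deletions, and we do not know whether the thresholds change when letters must be deleted singly. It would also be useful to find the threshold when long insertions and superlinear rates occur together.

\section{Appendix: Proofs of Lemmas~\ref{signals} and \ref{feeder}}

\begin{proof}[Proof of Lemma~\ref{signals}]
Write $\hat f(z)=\int_0^\infty e^{-zt}f(t)\,dt$ and $D=d/dt$, and put
$$\Pi(z)=\prod_{m\geq0}\Big(1+\frac z{\lambda_m}\Big).$$
Let $\Pi_{>m}$ be the product of the factors with index greater than $m$, and let $\Pi_{\neq k}$ be the product with factor $k$ omitted.

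Let $\phi$ be the density of a sum of independent random variables, four of which are uniform on $[0,4/\lambda_m]$ for each $m$. It is supported in $[0,L_0]$, where $L_0=16\sum_m1/\lambda_m$. The inequality $(\sin x/x)^2\leq(1+x^2/4)^{-1}$ gives $|\hat\phi(i\xi)|\leq|\Pi(i\xi)|^{-4}$ for real $\xi$. In particular, $\phi$ is smooth.

Let $R$ be any finite or infinite product of factors of $\Pi$, each used at most three times. On the imaginary axis, $|R\hat\phi|$ is at most the integrable function $1/|\Pi|$. By Fourier inversion and dominated convergence, the finite partial products of $R(D)$, applied to $\phi$, converge uniformly. Their limit $R(D)\phi$ is continuous, is supported in $[0,L_0]$, has transform $R\hat\phi$, and is bounded independently of $R$.

Next, we have
$$|\Pi_{\neq k}(-\lambda_k)|\geq e^{-K_3\lambda_k},\qquad K_3=4+2\sum_m1/\lambda_m.$$
Indeed, a factor with $\lambda_m>2\lambda_k$ is at least $e^{-2\lambda_k/\lambda_m}$. Every other factor has modulus at least $|m-k|/(2\lambda_k)$. So the latter factors on one side of $k$ have product at least $n!/(2\lambda_k)^n\geq e^{-2\lambda_k}$ in modulus, where $n$ is their number.

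Put $\sigma=K_3+1$ and $L=\sigma+L_0$, and define
$$J(t)=\sum_kc_k\,(\Pi_{\neq k}(D)\phi)(t-\sigma),\qquad c_k=\frac{e^{-\sigma\lambda_k}}{\Pi_{\neq k}(-\lambda_k)\,\hat\phi(-\lambda_k)}.$$
Since $\hat\phi(-\lambda_k)\geq1$, we have $|c_k|\leq e^{-\lambda_k}$, which is summable. Thus $J$ is supported in $[\sigma,L]$, and $\hat J(-\lambda_k)=1$ for every $k$. If $R$ uses each factor at most twice, then $R(D)J$, defined term by term, is continuous and supported in $[\sigma,L]$, with transform $R\hat J$.

Let $\psi_m$ be the density of a sum of independent exponential variables with rates $\lambda_0,\ldots,\lambda_m$. Since translation is continuous in $L^1$, these densities converge in $L^1$ to the density $\psi$ of the infinite sum, and $\hat\psi=1/\Pi$. Set
\begin{align*}
y^1_{-1}&=-J,& y^1_m&=\psi_m-\psi_m\star J,& y^1&=\psi-\psi\star J,\\
y^2_{-1}&=\Pi(D)J,& y^2_m&=\Pi_{>m}(D)J,& y^2&=J.
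\end{align*}
Property (a) follows by differentiation. Property (b) follows from $\psi_m\to\psi$ for $s=1$, and from dominated convergence of the Fourier transforms for $s=2$. The function $\psi_m$ is a linear combination of the $e^{-\lambda_kt}$ with $k\leq m$. As $\hat J(-\lambda_k)=1$, we get $\psi_m\star J=\psi_m$ on $[L,\infty)$. So all the functions above vanish there.

Finally, $\Pi\hat y^1+\hat y^2=1$ on the right half-plane. Hence (c) holds with $h_{1s'}=\Pi(D)y^{s'}_{-1}$ and $h_{2s'}=y^{s'}_{-1}$. These are all of the form $\pm R(D)J$, with each factor used at most twice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{feeder}]
A {\em demand} at a state is an integrable function $f$, vanishing on $[L,\infty)$, that has still to be supplied as inflow there. We show that attaching one line replaces a non-zero demand $f$ by finitely many demands of total norm at most $\frac12\|f\|_1$.

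Choose $0<L_1<L_2<L$ so that $f_0=f1_{[0,L_1]}$ satisfies $\|f-f_0\|_1\leq\frac14\|f\|_1$. Attach a line of rate $N$ and size $m=\lceil NL_1\rceil$. Let $G_1,\ldots,G_m$ solve
$$G_j'=N(G_{j+1}-G_j),\qquad G_j(0)=\int_{(j-1)/N}^{j/N}f_0,\qquad G_{m+1}=0.$$
The outflow of this line is
$$NG_1(t)=\sum_jG_j(0)\,Ne^{-Nt}\frac{(Nt)^{j-1}}{(j-1)!}.$$
This is the Sz\'asz--Mirakyan--Kantorovich approximation of $f_0$, and it converges to $f_0$ in $L^1$ as $N\to\infty$. To see this, note that the approximation operator is positive and preserves integrals. For continuous, compactly supported, non-negative functions, convergence follows from the law of large numbers and Scheff\'e's lemma. It extends to $L^1$ by linearity and density.

A sum of $m$ independent exponential variables of rate $N$ converges in probability to $L_1<L_2$. Therefore $\sup_{t\geq L_2}\sum_j|G_j(t)|\to0$.

Let $\chi$ equal $1$ on $[0,L_2]$ and $0$ on $[L,\infty)$, and be linear in between. Put $g_j=\chi G_j$, so that
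$$g_j'=N(g_{j+1}-g_j)+\chi'G_j.$$
The new demands are $\chi'G_j$ at each state $j$ of the line, and $f-Ng_1$ at the target. Since $\chi f_0=f_0$ and $\|\chi'\|_1=1$, their total norm is at most
$$\sup_{t\geq L_2}\sum_j|G_j(t)|+\|f-f_0\|_1+\|f_0-NG_1\|_1,$$
which is at most $\frac12\|f\|_1$ for large $N$. Also $\sum_j|g_j(0)|\leq\|f\|_1$ and $N\|g_1\|_1\leq\|f\|_1$.

Begin with the demand $h$ at the sink, and treat every non-zero demand in each round. After $k$ rounds, the outstanding demands have total norm at most $2^{-k}\|h\|_1$. All the required equations therefore hold in the limit, and both sums in the last sentence of the lemma are at most $2\|h\|_1$.
\end{proof}

\end{document}
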